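# RISK BOUNDS FOR RANK-BASED TAPERING BY COUNTING REPEATED INDICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xue and Zou (2014) bounded the Frobenius and operator norm risks of a tapered Spearman estimator of a bandable correlation matrix in the nonparanormal model. We give a short proof of both of their theorems from first principles. One third of Spearman's coefficient is an exact average over triples of observations. When an even power of its error is expanded, a term has mean zero unless many indices repeat, and such terms are easy to count. This one count handles bias, variance and large deviations together, so no U-statistic theory or concentration inequality is needed. A refinement of the count shows that the estimator attains the minimax rate under the matrix $\ell_1$ norm.

*Key words and phrases:* Bandable matrix, Gaussian copula, method of moments, minimax rate, Spearman's rank correlation, tapering.

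## 1. Introduction

A large covariance matrix can be estimated well from few observations if it has some structure. For ordered variables, a common assumption is that the entries decay away from the diagonal. Bickel and Levina (2008) analyzed banding under this assumption, and Cai, Zhang, and Zhou (2010) and Cai and Zhou (2012) found the minimax rates, which tapering attains. Their results are formulated for light-tailed data. The following model, named by Liu, Lafferty, and Wasserman (2009), allows arbitrary continuous margins.

> **The nonparanormal model:** *For some unknown increasing functions $f_1,\ldots,f_p$ and some correlation matrix $\boldsymbol\Sigma=(\sigma_{ij})$,*
> $$(f_1(X_1),\ldots,f_p(X_p))\sim N_p(0,\boldsymbol\Sigma).\tag{1.1}$$

Xue and Zou (2014) estimated $\boldsymbol\Sigma$ by tapering the adjusted Spearman matrix, and proved the risk bounds restated below as Theorems 1 and 2. Their argument uses the U-statistic decomposition and variance formula of Hoeffding (1948), an entrywise tail bound from Xue and Zou (2012), and an extension of McDiarmid's inequality due to Kutin (2002).

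The simplest earlier route we know of is assembled from published pieces and already avoids Kutin's inequality. Following Bickel and Levina (2008), one bounds a row sum by the width of the band times the largest entrywise error, and then integrates a tail bound for that error. The work then lies in the tail bound. Liu et al. (2012) obtain it from the exponential inequality for U-statistics of Hoeffding (1963), and Xue and Zou (2012) obtain it from McDiarmid's inequality. Either way a general concentration theorem is imported, and the finite-sample bias of Spearman's coefficient needs its own treatment.

We replace these steps by one count of index sequences with many repeats. The resulting proof of Theorems 1 and 2 takes about a page, including the classical identities it needs. Its probabilistic inputs are independence, Jensen's inequality and the rotation invariance of the planar normal law.

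Several ingredients are old. The expression of ranks through signs appears in Hoeffding (1948). The arcsine formula is due to Sheppard (1899); see Kruskal (1958) for its use with rank correlations. Counting index patterns is a classical way to bound moments of fixed order of U- and V-statistics (Serfling (1980), Chapters 5 and 6). Major (2007) and Schudy and Sviridenko (2011) use more elaborate counts for moments of growing order. Our observation is that a crude count, applied to the undecomposed statistic centered at its target, has the right dependence on the order of the moment and is all that the two theorems require.

Section 2 defines the estimator and Section 3 states the results. Section 4 compares the proofs. The proofs themselves are in the appendix.

## 2. Methodology

Let the rows of the $n\times p$ matrix $\boldsymbol X$ be independent observations from (1.1), and put $Z_{li}=f_i(X_{li})$. The rows of $\boldsymbol Z$ are independent $N_p(0,\boldsymbol\Sigma)$ vectors. Almost surely no column of $\boldsymbol Z$ has ties, so $X_{li}$ and $Z_{li}$ have the same rank $r_{li}$ within column $i$. Spearman's coefficient and its adjusted version are

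$$
\hat r_{ij}=\frac{3}{n^3-n}\sum_{l=1}^n(2r_{li}-n-1)(2r_{lj}-n-1),\qquad
\hat r^s_{ij}=2\sin\Big(\frac\pi6\hat r_{ij}\Big).\tag{2.1}
$$

The first expression is the sample correlation of the ranks, because $\sum_{r=1}^n(2r-n-1)^2=(n^3-n)/3$.

Fix a real bandwidth $k\ge1$. The generalized tapering estimator of Xue and Zou (2014) is $\hat{\boldsymbol R}^s_{gt}=(w_{ij}\hat r^s_{ij})_{1\le i,j\le p}$, for any weights with

(i) $w_{ij}=1$ when $|i-j|\le\lfloor k/2\rfloor$;

(ii) $w_{ij}=0$ when $|i-j|>k$;

(iii) $0\le w_{ij}\le1$ otherwise.

Banding and the linear taper of Cai, Zhang, and Zhou (2010) are special cases.

## 3. Theoretical Properties

Write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\ell_a}$ for the operator norm on $\ell_a$. Given $\alpha,\tau_0,\tau_1>0$, the two parameter spaces are

$$
\mathcal H_\alpha=\big\{\text{laws (1.1) with }|\sigma_{ij}|\le\tau_1|i-j|^{-(\alpha+1)}\text{ for all }i\ne j\big\},
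$$

$$
\mathcal F_\alpha=\Big\{\text{laws (1.1) with }\max_i\sum_{j:|i-j|>d}|\sigma_{ij}|\le\tau_0d^{-\alpha}\text{ for all integers }d\ge1\Big\}.
$$

The letter $C$ denotes constants that depend only on $\alpha,\tau_0,\tau_1$. We assume $n,p\ge2$ and $\log p\le n$. The last condition serves only to make the bandwidths chosen below at least one, and rounding them changes only $C$. These assumptions cover the regime of Xue and Zou (2014), where $p\ge n$ and $\log p\le n^\kappa$ for some $\kappa\in(0,1)$.

**Theorem 1** (Xue and Zou (2014)). *For every $k\ge1$ and all weights satisfying* (i)–(iii),

$$
\sup_{\mathcal H_\alpha}\mathrm E\,\frac1p\big\|\hat{\boldsymbol R}^s_{gt}-\boldsymbol\Sigma\big\|_F^2\le C\frac kn+Ck^{-2\alpha-1}.
$$

*For $k=n^{1/(2\alpha+2)}$, the right side is at most $Cn^{-(2\alpha+1)/(2\alpha+2)}$.*

**Theorem 2** (Xue and Zou (2014)). *For every $k\ge1$, all weights satisfying* (i)–(iii), *and $a=1,2$,*

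$$
\sup_{\mathcal F_\alpha}\mathrm E\big\|\hat{\boldsymbol R}^s_{gt}-\boldsymbol\Sigma\big\|_{\ell_a}^2\le C\frac{k^2\log p}{n}+Ck^{-2\alpha}.
$$

*For $k=(n/\log p)^{1/(2\alpha+2)}$, the right side is at most $C(\log p/n)^{\alpha/(\alpha+1)}$.*

Both theorems follow from a bound on the $2m$-th moment of a single entry, Lemma A.1. The first uses $m=1$ and the second uses $m=\lceil\log p\rceil$.

The same count yields more when it is applied to a whole row. The next result is a supplement, and the proofs of Theorems 1 and 2 do not use it.

**Theorem 3.** *Let $k\ge1$ satisfy $k(k+\log p)\le2n$. For all weights satisfying* (i)–(iii), *and $a=1,2$,*

$$
\sup_{\mathcal F_\alpha}\mathrm E\big\|\hat{\boldsymbol R}^s_{gt}-\boldsymbol\Sigma\big\|_{\ell_a}^2\le C\frac{k^2+k\log p}{n}+Ck^{-2\alpha}.
$$

*The bandwidth $k=\min\{n^{1/(2\alpha+2)},(n/\log p)^{1/(2\alpha+1)}\}$ meets the condition and gives the bound*

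$$
Cn^{-\alpha/(\alpha+1)}+C\Big(\frac{\log p}{n}\Big)^{2\alpha/(2\alpha+1)}.\tag{3.1}
$$

For the regime $p\ge n$ and $\log p\le n^\kappa$, Section 3 of Xue and Zou (2014) records the following consequence of Cai and Zhou (2012): for some constant $c>0$,

$$
\inf_{\hat{\boldsymbol\Sigma}}\sup_{\mathcal F_\alpha}\mathrm E\big\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\big\|_{\ell_1}^2\ge cn^{-\alpha/(\alpha+1)}+c\Big(\frac{\log p}{n}\Big)^{2\alpha/(2\alpha+1)}.
$$

Xue and Zou left open whether their estimator is rate optimal under the $\ell_1$ and $\ell_2$ norms. By (3.1), it is optimal under $\ell_1$ throughout this regime.

The closest result to Theorem 3 is that of Mitra and Zhang (2014), who obtained the optimal $\ell_2$ rate from spectral bounds on diagonal blocks. Their Theorem 2 and the Cauchy–Schwarz inequality also give a high-probability version of our Theorem 3, with an extra term of order $k^3(\log p)^2/n^2$. At the bandwidth above, that term dominates (3.1) when $\alpha<1/2$ and $\log p=n^\kappa$ with $\kappa$ close to one.

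## 4. Discussion

The table shows how each proof carries out its probabilistic steps. The middle column is the route through known tail bounds described in Section 1. All three proofs also use the arcsine formula and a deterministic bound on the tapering error.

| Step | Xue and Zou (2014) | Through known tail bounds | This paper |
|---|---|---|---|
| Bias of $\hat r_{ij}$ | U-statistic decomposition | separate estimate | Lemma A.1 |
| Fluctuation of one entry | variance formula, McDiarmid's inequality | Hoeffding's or McDiarmid's inequality | Lemma A.1 |
| Expected maximum | Kutin's inequality, union bound, truncation | union bound, tail integration | Jensen's inequality |

The first two steps merge for a simple reason. Bias comes from an index repeated within a triple, and fluctuation comes from an index shared between triples. Either kind of repeat removes one free index, so the count need not tell them apart.

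The constant in Lemma A.1 is crude, and we do not recover the sharp $\ell_2$ rate of Mitra and Zhang (2014). Since the estimator is unchanged, we refer to Xue and Zou (2014) for its numerical behavior.

## Appendix: Technical proofs

Write $\Delta_{ij}=\hat r^s_{ij}-\sigma_{ij}$.

**Lemma A.1.** *Under* (1.1), *for all $i,j$ and every integer $m\ge1$,*

$$
\big(\mathrm E\,\Delta_{ij}^{2m}\big)^{1/(2m)}\le110\sqrt{m/n}.
$$

**Proof.** *Ranks as signs.* Put $s_i(l,u)=\operatorname{sign}(Z_{li}-Z_{ui})$, with $\operatorname{sign}(0)=0$. Then $2r_{li}-n-1=\sum_us_i(l,u)$, so (2.1) gives

$$
\frac{\hat r_{ij}}3=\frac1{n^3-n}\sum_{l,u,v=1}^ns_i(l,u)s_j(l,v).
$$

The $n$ terms with $l=u=v$ vanish. The right side is therefore an average over the set $\mathcal T$ of the other $n^3-n$ triples $t=(l,u,v)$.

*Centering.* Up to positive scale factors, a centered normal pair $(U,V)$ with correlation $\rho$ is distributed as the projections of a standard planar normal vector on two directions at angle $\arccos\rho$. By rotation invariance their signs differ with probability $(\arccos\rho)/\pi$, so

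$$
\mathrm E[\operatorname{sign}(U)\operatorname{sign}(V)]=\frac2\pi\arcsin\rho.\tag{A.1}
$$

Put $\theta_{ij}=(2/\pi)\arcsin(\sigma_{ij}/2)$ and $h_{ij}(t)=s_i(l,u)s_j(l,v)-\theta_{ij}$, so that $|h_{ij}(t)|\le4/3$. If $l,u,v$ are distinct, then $Z_{li}-Z_{ui}$ and $Z_{lj}-Z_{vj}$ have correlation $\sigma_{ij}/2$, and hence $\mathrm Eh_{ij}(t)=0$. The $\pi$-Lipschitz map $x\mapsto2\sin(\pi x/2)$ sends $\hat r_{ij}/3$ to $\hat r^s_{ij}$ and $\theta_{ij}$ to $\sigma_{ij}$. Since $n^3-n\ge3n^3/4$,

$$
|\Delta_{ij}|\le\frac{4\pi}{3n^3}\Big|\sum_{t\in\mathcal T}h_{ij}(t)\Big|.\tag{A.2}
$$

*Counting.* Expand

$$
\mathrm E\Big(\sum_{t\in\mathcal T}h_{ij}(t)\Big)^{2m}=\sum_{t_1,\ldots,t_{2m}\in\mathcal T}\mathrm E\big[h_{ij}(t_1)\cdots h_{ij}(t_{2m})\big].
$$

Read $t_1,\ldots,t_{2m}$ as one sequence of $6m$ indices, and call a position a *repeat* if its index has occurred earlier in the sequence.

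Suppose that each of the three indices of some triple occurs only once in the whole sequence. The factor of that triple then has mean zero and is independent of the other factors, so the term vanishes. In a nonzero term, therefore, at least $2m$ positions carry an index that occurs more than once. An index occurring $\nu\ge2$ times produces $\nu-1\ge\nu/2$ repeats. Thus *every nonzero term has at least $m$ repeats*.

A sequence with at least $r$ repeats is determined by the positions of $r$ repeats, an earlier position for each of them to copy, and the indices in the remaining positions. The number of such sequences is therefore at most

$$
\binom{6m}{r}(6m)^rn^{6m-r}.\tag{A.3}
$$

For $r=m$ this is at most $2^{6m}(6m)^mn^{5m}=(384\,mn^5)^m$. Every term is at most $(4/3)^{2m}$ in absolute value, so (A.2) gives

$$
\big(\mathrm E\,\Delta_{ij}^{2m}\big)^{1/(2m)}\le\frac{4\pi}{3n^3}\cdot\frac43\sqrt{384\,mn^5}\le110\sqrt{m/n}.\qquad\square
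$$

**Proof of Theorem 1.** Since $w_{ij}\hat r^s_{ij}-\sigma_{ij}=w_{ij}\Delta_{ij}-(1-w_{ij})\sigma_{ij}$, conditions (i)–(iii) give

$$
|w_{ij}\hat r^s_{ij}-\sigma_{ij}|\le|\Delta_{ij}|I_{\{|i-j|\le k\}}+|\sigma_{ij}|I_{\{|i-j|>k/2\}}.\tag{A.4}
$$

Each set $J_i=\{j:|i-j|\le k\}$ has at most $3k$ elements. Square (A.4), sum over $i$ and $j$, and apply Lemma A.1 with $m=1$:

$$
\mathrm E\,\frac1p\big\|\hat{\boldsymbol R}^s_{gt}-\boldsymbol\Sigma\big\|_F^2\le6\cdot110^2\,\frac kn+4\tau_1^2\sum_{d>k/2}d^{-2\alpha-2}\le C\frac kn+Ck^{-2\alpha-1}.
$$

Substituting $k=n^{1/(2\alpha+2)}$ gives the stated rate. $\square$

**Proof of Theorem 2.** Any matrix satisfies $\|\boldsymbol A\|_{\ell_2}^2\le\|\boldsymbol A\|_{\ell_1}\|\boldsymbol A\|_{\ell_\infty}$. The right side of (A.4) is symmetric in $i$ and $j$, so its largest row sum bounds both norms in the theorem.

On $\mathcal F_\alpha$, taking $d=1$ shows that $\sum_j|\sigma_{ij}|\le L:=3+\tau_0$. Moreover $\sum_{j:|i-j|>k/2}|\sigma_{ij}|\le L(k/4)^{-\alpha}$. For $k<2$ this follows from the preceding bound, and for $k\ge2$ we take $d=\lfloor k/2\rfloor\ge k/4$. Hence, for $a=1,2$,

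$$
\big\|\hat{\boldsymbol R}^s_{gt}-\boldsymbol\Sigma\big\|_{\ell_a}\le S+Ck^{-\alpha},\qquad S=\max_i\sum_{j\in J_i}|\Delta_{ij}|.\tag{A.5}
$$

Take $m=\lceil\log p\rceil$, so that $p^{2/m}\le e^2$ and $m\le3\log p$. By Jensen's inequality and Lemma A.1,

$$
\mathrm ES^2\le9k^2\,\mathrm E\max_{i,j}\Delta_{ij}^2\le9k^2\Big(\sum_{i,j}\mathrm E\,\Delta_{ij}^{2m}\Big)^{1/m}\le9k^2p^{2/m}\,110^2\,\frac mn\le C\frac{k^2\log p}{n}.
$$

Squaring (A.5) proves the risk bound, and substituting $k=(n/\log p)^{1/(2\alpha+2)}$ gives the stated rate. $\square$

**Proof of Theorem 3.** By (A.5), it suffices to show that $\mathrm ES^2\le Ck(k+\log p)/n$. For a row $i$ and signs $\epsilon\in\{-1,1\}^{J_i}$, put

$$
H(t)=\sum_{j\in J_i}\epsilon_jh_{ij}(t),\qquad Y_{i,\epsilon}=n^{-3}\sum_{t\in\mathcal T}H(t).
$$

By (A.2), $S\le(4\pi/3)\max_{i,\epsilon}|Y_{i,\epsilon}|$.

Write $H(t)=G(t)-\mathrm EG(t^*)$, where $G(l,u,v)=s_i(l,u)\sum_{j\in J_i}\epsilon_js_j(l,v)$ and $G(t^*)$ is the same expression evaluated on three independent observations. If $l=v$, then $G(t)=0$. Otherwise (A.1) and the inequality $(2/\pi)|\arcsin\rho|\le|\rho|$ give

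$$
\mathrm EG(t)^2\le\sum_{j,j'\in J_i}\epsilon_j\epsilon_{j'}\,\frac2\pi\arcsin\sigma_{jj'}\le3Lk.
$$

The same bound holds for $\mathrm EG(t^*)^2$, and hence for $(\mathrm EG(t^*))^2$. With $K=12Lk\ge1$, every triple therefore satisfies

$$
\mathrm EH(t)^2\le K,\qquad|H(t)|\le4k\le K.
$$

Also $\mathrm EH(t)=0$ when the indices of $t$ are distinct.

We claim that a sequence with exactly $r$ repeats satisfies $|\mathrm E[H(t_1)\cdots H(t_{2m})]|\le K^r$. Join two of the $2m$ triples when they share an index. Different connected components involve disjoint sets of observations. So the expectation factors over the components, and their numbers of repeats add up to $r$. There are two cases.

- A component of $d\ge2$ triples has at most $2d+1$ distinct indices, and so at least $d-1$ repeats. Bound two of its factors by the Cauchy–Schwarz inequality and each of the others by $K$. Its contribution is at most $K^{d-1}$ in absolute value.
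- A component consisting of one triple contributes zero if it has no repeat, and at most $K$ in absolute value otherwise.

This proves the claim.

As in Lemma A.1, terms with $r<m$ vanish. With $x=6mK/n$, the count (A.3) gives

$$
\mathrm EY_{i,\epsilon}^{2m}\le\sum_{r=m}^{6m}\binom{6m}{r}x^r\le\big(64\,x\max(1,x)^5\big)^m.
$$

Take $m=\lceil k+\log p\rceil$. Then $x\le144Lk(k+\log p)/n\le288L$, and there are at most $p\,8^k\le8^m$ pairs $(i,\epsilon)$. By Jensen's inequality,

$$
\mathrm ES^2\le C\Big(\sum_{i,\epsilon}\mathrm EY_{i,\epsilon}^{2m}\Big)^{1/m}\le Cx\le C\frac{k(k+\log p)}{n}.
$$

Finally, the stated bandwidth satisfies

$$
\frac{k^2}n\le n^{-\alpha/(\alpha+1)}\le1,\qquad\frac{k\log p}n\le\Big(\frac{\log p}n\Big)^{2\alpha/(2\alpha+1)}\le1,
$$

so it meets the condition of the theorem. For this bandwidth $k^{-2\alpha}$ equals the larger of the two middle quantities, which gives (3.1). $\square$
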